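\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{One Lemma for Three Tests:\\
A Short Proof of the Power Comparison for\\ CATE-Assisted Randomization Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomization test that knows the magnitudes of treatment effects, and picks their signs from the data, can detect effects that cancel on average. Zheng and Zhang (2026) proved this by computing the local power of three oracle tests under staggered adoption. We give a shorter and more elementary proof of their theorem. One lemma, which uses only second moments, reduces the power of each test to a mean and a variance for a single unit. The one nonlinear mean has a closed form, and its leading coefficient is positive by a bound on a sum of squares. No combinatorial central limit theorem or Berry--Esseen bound is needed. We obtain the same constants, dispense with one rate condition, and also cover panels with two periods.
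\end{abstract}

\section{Introduction}

A treatment that helps some units and harms others may have almost no average effect. A randomization test built on a difference in means then has little power, even after covariate adjustment. For panel experiments, \citet{zz} propose a remedy. They estimate the conditional average treatment effect (CATE) up to sign without using the assignments, and choose each unit's sign by least squares under every candidate assignment.

Their theorems on validity, identification and consistency have short proofs. Their most substantial result, and our subject, is the power comparison in their Theorem~4. Suppose that there are $N$ units, that the average effect is $o(N^{-1/2})$, and that the CATE has standard deviation proportional to $N^{-1/4}$. Then the power of the covariate-adjusted (CA) test tends to its level, and the power of the likelihood-ratio (LR) test with known signs tends to one. The limiting power of the sign-selected LR test lies strictly between the two.

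The original proof has seven lemmas.\footnote{A revision dated December 2026 retains the result as Theorem~4. Our description of the proof refers to the earlier version.} It establishes two normal approximations for each of the three tests, one for the observed statistic and one for its randomization distribution. The second kind rests on the combinatorial Berry--Esseen bound of \citet{cf}. The mean of the sign-selected statistic is found by differentiating four times under an integral and then evaluating a Gaussian integral with a cubic integrand.

We simplify this in three ways. First, a single lemma replaces all six approximations. Its proof is the usual characteristic-function argument for independent variables, and its convergence hypothesis is checked for all three tests at once by dominated convergence. Second, we compute the mean of the sign-selected score exactly, so its expansion is read off from that of the normal distribution function. Third, we reduce the positivity of the leading coefficient to one inequality between squares, which can be verified term by term. We use no result of \citet{zz}.

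Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} defines the model and the tests. Section~\ref{sec:power} states the theorem and the three lemmas behind it. Section~\ref{sec:discussion} comments on the scope of the argument. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Related work}\label{sec:related}

The closest work is \citet{zz}, which contains the theorem and the only earlier proof that we know. From it we take the normalization of the effects and the vector form of the scores. Two steps in our proof of Lemma~\ref{lem:positive} are also theirs: the completion of the square in \eqref{eq:square} and the contraction by a factor $3/4$ in \eqref{eq:contract}. We derive each of these again below.

A second line of work concerns the large-sample behavior of permutation tests. One can condition on the data and apply a combinatorial central limit theorem \citep{h51,cf}, as Zheng and Zhang do. Alternatively, \citet{h52} showed that it suffices to find the joint limit of the statistic under two independent permutations; see also \citet[Theorem~5.1]{cr}. One can then condition on the permutations, which leaves a sum of independent variables. \citet[Section~15.2]{lr} treat the two-sample problem in this way. Lemma~\ref{lem:power} adapts this classical argument to discontinuous scores that change with $N$, and it does not require contiguous alternatives.

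A third line studies randomization tests in related experimental settings. \citet{r02} and \citet{zd} develop covariate adjustment, and \citet{lz} approximate the power of tests for switchback experiments. Our proof does not draw on these results.

\section{Setup}\label{sec:setup}

Fix the number of periods $T\ge2$ and put $K=T+1$. We write $[K]=\{1,\dots,K\}$ and use $\av_c=K^{-1}\sum_{c\in[K]}$ for an average over cohorts, with $\av_{c,a}=\av_c\av_a$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. Norms are Euclidean.

\subsection{Design and outcome model}

Let $N\to\infty$ through multiples of $K$. Unit $i$ starts treatment at time $A_i\in[K]$, where $A_i=K$ means never. Call an assignment \emph{balanced} if it puts $N/K$ units in each cohort. The vector $A=(A_1,\dots,A_N)$ is uniform over balanced assignments. The covariates $X_i$ are i.i.d., the errors $Z_i$ are i.i.d.\ $N(0,I_T)$, and the covariates, errors and assignment are independent.

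The CATE at lag $l=0,\dots,T-1$ is $\xi_i\rho^l$, where
\[
\xi_i=\delta_N+\theta_Nu(X_i),\qquad \delta_N\in\R,\qquad \theta_N>0,\qquad 0<\rho\le\tfrac12 .
\]
Here $u$ is a fixed bounded measurable function with $\E u(X)=0$ and $\E u(X)^2=1$. For $c\in[K]$, define the treatment trajectory and its centered version by
\[
m_c=\bigl(\rho^{r-c}\one_{\{r\ge c\}}\bigr)_{r\in[T]},\qquad
\bar m=\av_c m_c,\qquad d_c=m_c-\bar m .
\]
Then $m_K=0$ and $\av_cd_c=0$. Each $d_c$ is nonzero, because its first coordinate is $\one_{\{c=1\}}-1/K$.

The outcome vector is $Y_i=\mu_0(X_i)+\xi_im_{A_i}+\sigma Z_i$, with a square-integrable control mean $\mu_0$ and a fixed $\sigma>0$. Its mean given $X_i$ is $\mu(X_i)=\mu_0(X_i)+\xi_i\bar m$, so the residual vector is
\begin{equation}\label{eq:residual}
R_i=Y_i-\mu(X_i)=\sigma Z_i+\xi_id_{A_i}.
\end{equation}

\subsection{Oracle test statistics}

Each test gives unit $i$ a score $\psi_i(c)$ for every candidate cohort $c$. It rejects the sharp null of no effect when
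\begin{equation}\label{eq:p}
p=\tilde\P\Bigl\{\sum_i\psi_i(\tilde A_i)\ge\sum_i\psi_i(A_i)\Bigr\}\le\alpha ,
\end{equation}
where $\tilde\P$ averages over an independent copy $\tilde A$ of $A$ with the data held fixed. Two of the tests use the lag weights $w_l=1/\{T(T-l)\}$.

\paragraph{Signed-oracle LR test.}
This test orders candidate assignments by the true likelihood. Unit $i$ contributes $-\|R_i-\xi_id_c\|^2/(2\sigma^2)$ to the log likelihood, up to a constant, so an equivalent score is
\begin{equation}\label{eq:signed}
\psi_i^*(c)=2\xi_i\,d_c^\top R_i-\xi_i^2\|d_c\|^2 .
\end{equation}

\paragraph{Sign-selected LR test.}
This test knows $\mu(X_i)$ and $|\xi_i|$. For candidate $c$, it chooses $\hat\xi\in\{|\xi_i|,-|\xi_i|\}$ to minimize $\|R_i-\hat\xi d_c\|^2$. Thus $\hat\xi=|\xi_i|\sgn(d_c^\top R_i)$, with any fixed choice of $\sgn(0)\in\{-1,1\}$. The fitted effects are $\hat\tau_l=\hat\xi\rho^l$, the fitted control mean is $\hat\mu_0=\mu(X_i)-\hat\xi\bar m$, and the score is
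\[
\psi_i^\pm(c)=\sum_{r=c}^Tw_{r-c}\bigl\{2\hat\tau_{r-c}(Y_{i,r}-\hat\mu_{0,r})-\hat\tau_{r-c}^2\bigr\}.
\]
Let $v_c\in\R^T$ have coordinates $w_{r-c}\rho^{r-c}$ for $r\ge c$ and zero for $r<c$, so that $v_K=0$. Since $Y_i-\hat\mu_0=R_i+\hat\xi\bar m$,
\begin{equation}\label{eq:selected}
\psi_i^\pm(c)=2|\xi_i|\,\zeta_c(R_i)+\xi_i^2k_c,\qquad
\zeta_c(z)=\sgn(d_c^\top z)\,v_c^\top z,
\end{equation}
where $k_c=v_c^\top(2\bar m-m_c)$. The value of $k_c$ will not matter.

\paragraph{CA test.}
This test compares the mean residuals of treated and not-yet-treated units:
\begin{equation}\label{eq:ca}
\psi_i^{\rm CA}(c)=\sum_{r=1}^T\sum_{l=0}^{r-1}w_l
\Bigl\{K\one_{\{c=r-l\}}-\frac{K}{K-r}\one_{\{c>r\}}\Bigr\}R_{i,r}
=:\ell_c^\top R_i .
\end{equation}
All we need about the fixed vectors $\ell_c$ is that $\ell_1\ne\ell_K$. This holds because their first coordinates have opposite signs.

\section{Power comparison}\label{sec:power}

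\subsection{Main result}

Let $Z\sim N(0,I_T)$ be independent of $X$. Define the centered score and its mean response by
\[
Q_c=\zeta_c-\av_a\zeta_a,\qquad \Gamma(t)=\av_c\E\,Q_c(Z+td_c).
\]
The function $\Gamma$ is smooth by Lemma~\ref{lem:mean} below. Set $\gamma=\Gamma''(0)/2$ and
\begin{equation}\label{eq:constants}
A_g=\av_c\|d_c\|^2,\qquad
B_g=\frac{\gamma\,\E|u(X)|^3}{\bigl[\av_c\Var\{|u(X)|Q_c(Z)\}\bigr]^{1/2}} .
\end{equation}
These are the constants of \citet{zz}. To see this, write
\[
\Gamma(t)=\av_c\,e^{-t^2\|d_c\|^2/2}\,\E\bigl[Q_c(Z)e^{td_c^\top Z}\bigr].
\]
The expectation is an everywhere finite Laplace transform, so it can be expanded term by term. This gives $\gamma=\frac12\av_c\E[Q_c(Z)\{(d_c^\top Z)^2-\|d_c\|^2\}]$, which is their $\gamma_T(b)$. We make no further use of that expression.

Let $\beta^*_{{\rm LR},N}$, $\beta^\pm_{{\rm LR},N}$ and $\beta^*_{{\rm CA},N}$ be the rejection probabilities for the scores \eqref{eq:signed}, \eqref{eq:selected} and \eqref{eq:ca}.

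\begin{theorem}[Power comparison]\label{thm:main}
In the model of Section~\ref{sec:setup}, the constants $A_g$ and $B_g$ are finite and strictly positive. If $\sqrt N\delta_N\to0$ and $\theta_N\to0$, then for each $\alpha\in(0,1)$,
\begin{align*}
\beta^*_{{\rm LR},N}&=1-\Phi\bigl(z_{1-\alpha}-\sqrt{A_gN}\,\theta_N/\sigma\bigr)+o(1),\\
\beta^\pm_{{\rm LR},N}&=1-\Phi\bigl(z_{1-\alpha}-B_g\sqrt N\,\theta_N^2/\sigma^2\bigr)+o(1),\\
\beta^*_{{\rm CA},N}&=\alpha+o(1).
\end{align*}
\end{theorem}

Theorem~4 of \citet{zz} is the case in which $T\ge3$ and $\sqrt N\theta_N^2/\sigma^2$ has a finite limit.

\subsection{Power of additive scores}

By \eqref{eq:residual}, each score is a function of the candidate cohort $c$, the true cohort $A_i$, and the pair $V_i=(X_i,Z_i)$. After rescaling, its dependence on the true cohort fades as the effects shrink. This property is enough to determine the power.

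\begin{lemma}[Power formula]\label{lem:power}
Let $V,V_1,V_2,\dots$ be i.i.d.\ and independent of $A$. Let $\psi_i(c)=f_N(c,A_i,V_i)$, and suppose that
\[
f_N(c,a,V)\to f(c,V)\quad\text{in $L^2$, for all }c,a\in[K].
\]
Define
\[
\Delta_N=\av_{c,a}\E\{f_N(a,a,V)-f_N(c,a,V)\},\qquad
\omega^2=\av_c\Var\{f(c,V)-\av_af(a,V)\}.
\]
If $\omega>0$, then the test \eqref{eq:p} rejects with probability
$1-\Phi(z_{1-\alpha}-\sqrt N\Delta_N/\omega)+o(1)$.
\end{lemma}

The number $\Delta_N$ is the expected advantage of a unit's true cohort over a random one. Any term of $f_N(c,a,V)$ that is free of $a$ contributes zero to it. The lemma does not require $\sqrt N\Delta_N$ to be bounded, so it applies to all three tests although their signals have different orders.

\subsection{Mean response under sign selection}

The signed-oracle and CA scores are affine in the residual, and their means are immediate. The mean of the sign-selected score is also explicit. Put $e_c=d_c/\|d_c\|$ and $\lambda_c=v_c^\top e_c$, and define the quadratic form
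\[
q_c(x)=2(e_c^\top x)(v_c^\top x)-\lambda_c(e_c^\top x)^2 .
\]

\begin{lemma}[Exact mean]\label{lem:mean}
For $c\in[K]$ and $x\in\R^T$,
\begin{equation}\label{eq:exact}
\E\,\zeta_c(Z+x)=2\lambda_c\,\varphi(e_c^\top x)+\{2\Phi(e_c^\top x)-1\}\,v_c^\top x .
\end{equation}
Hence $\Gamma$ is smooth, and $\Gamma(t)=\gamma t^2+O(t^4)$ as $t\to0$, with
\begin{equation}\label{eq:gamma}
\gamma=\varphi(0)\av_c\{q_c(d_c)-\av_aq_c(d_a)\}.
\end{equation}
\end{lemma}

The response has no linear term. This is why sign selection detects effects of order $N^{-1/4}$, whereas known signs detect effects of order $N^{-1/2}$.

\begin{lemma}[Positivity]\label{lem:positive}
If $T\ge2$ and $0<\rho\le1/2$, then $\gamma>0$.
\end{lemma}

\section{Discussion}\label{sec:discussion}

The proof separates the roles of the assumptions. Lemma~\ref{lem:power} uses the balanced design and independence across units. Lemma~\ref{lem:mean} uses Gaussian errors. Geometric decay and the particular weights $w_l$ matter only in Lemma~\ref{lem:positive}, where they give
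\begin{equation}\label{eq:overlap}
\av_a\,(v_c^\top m_a)^2<\tfrac12\,(v_c^\top m_c)^2,\qquad c\in[T].
\end{equation}
In words, the weights of cohort $c$ must overlap much more with its own trajectory than with a typical one.

The condition $T\ge2$ cannot be relaxed. When $T=1$ we have $d_2=-d_1$, and \eqref{eq:gamma} gives $\gamma=0$. We have kept the restriction $\rho\le1/2$. Inequality \eqref{eq:overlap} fails for $c=T$ when $\rho$ is near one, so that range would need another argument for positivity. Like the original theorem, Theorem~\ref{thm:main} concerns oracle tests and gives no rate for its error terms.

\begin{thebibliography}{9}

\bibitem[Chen and Fang(2015)]{cf}
L.~H.~Y. Chen and X.~Fang.
On the error bound in a combinatorial central limit theorem.
\emph{Bernoulli}, 21(1):335--359, 2015.

\bibitem[Chung and Romano(2013)]{cr}
E.~Chung and J.~P. Romano.
Exact and asymptotically robust permutation tests.
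\emph{Annals of Statistics}, 41(2):484--507, 2013.

\bibitem[Hoeffding(1951)]{h51}
W.~Hoeffding.
A combinatorial central limit theorem.
\emph{Annals of Mathematical Statistics}, 22(4):558--566, 1951.

\bibitem[Hoeffding(1952)]{h52}
W.~Hoeffding.
The large-sample power of tests based on permutations of observations.
\emph{Annals of Mathematical Statistics}, 23(2):169--192, 1952.

\bibitem[Lehmann and Romano(2005)]{lr}
E.~L. Lehmann and J.~P. Romano.
\emph{Testing Statistical Hypotheses}.
Springer, third edition, 2005.

\bibitem[Liu and Zhong(2026)]{lz}
J.~Liu and L.~Zhong.
Randomization tests in switchback experiments.
arXiv:2602.23257, 2026.

\bibitem[Rosenbaum(2002)]{r02}
P.~R. Rosenbaum.
Covariance adjustment in randomized experiments and observational studies.
\emph{Statistical Science}, 17(3):286--327, 2002.

\bibitem[Zhao and Ding(2021)]{zd}
A.~Zhao and P.~Ding.
Covariate-adjusted Fisher randomization tests for the average treatment effect.
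\emph{Journal of Econometrics}, 225(2):278--294, 2021.

\bibitem[Zheng and Zhang(2026)]{zz}
F.~Zheng and Y.~Zhang.
Fit CATE once: Model-assisted randomization tests without sample splitting.
arXiv:2605.09116, 2026.

\end{thebibliography}

\appendix

\section{Technical proofs}\label{app:proofs}

We first deduce the theorem from the three lemmas, and then prove the lemmas in order.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put
\[
t_N=\frac{\sqrt{\delta_N^2+\theta_N^2}}{\sigma},\qquad
U_N=\frac{\delta_N+\theta_Nu(X)}{\sigma t_N},\qquad
h_N=\frac{\sqrt N\theta_N^2}{\sigma^2}.
\]
Then $t_N\to0$, $\E U_N^2=1$ and $|U_N|\le1+\sup|u|$. It suffices to show that every subsequence has a further subsequence along which the three formulas hold. We may therefore assume that $h_N\to h\in[0,\infty]$ and that the unit vector $(\delta_N,\theta_N)/(\sigma t_N)$ converges. Then $U_N$ converges uniformly to a bounded function $U$ of $X$ with $\E U^2=1$.

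Take $V=(X,Z)$. A unit in true cohort $a$ has $\xi=\sigma t_NU_N$ and $R/\sigma=Z+t_NU_Nd_a$. Divide \eqref{eq:signed} and \eqref{eq:selected} by $2\sigma^2t_N$, and \eqref{eq:ca} by $\sigma$. The tests are unchanged, and the scores and their limits are
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l}
\text{test}&f_N(c,a,V)&f(c,V)\\ \hline
\text{signed oracle}&U_N\,d_c^\top(Z+t_NU_Nd_a)-\frac12t_NU_N^2\|d_c\|^2&U\,d_c^\top Z\\
\text{sign-selected}&|U_N|\,\zeta_c(Z+t_NU_Nd_a)+\frac12t_NU_N^2k_c&|U|\,\zeta_c(Z)\\
\text{CA}&\ell_c^\top(Z+t_NU_Nd_a)&\ell_c^\top Z
\end{array}
\]
In each row $f_N\to f$ almost surely, since $\zeta_c$ is continuous off the hyperplane $d_c^\top z=0$. Also $|f_N|\le C(1+\|Z\|)$ for a constant $C$. By dominated convergence $f_N\to f$ in $L^2$. To apply Lemma~\ref{lem:power}, it remains to find $\omega$ and $\Delta_N$. The terms containing $\|d_c\|^2$ and $k_c$ are free of $a$ and do not contribute to $\Delta_N$.

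\paragraph{1. The signed-oracle test.}
Because $\av_cd_c=0$ and $\E U^2=\E U_N^2=1$, we have $\omega^2=A_g>0$ and $\Delta_N=t_NA_g$. Since $0\le\sigma t_N-\theta_N\le|\delta_N|$,
\[
\sqrt N\Delta_N/\omega=\sqrt{A_gN}\,t_N=\sqrt{A_gN}\,\theta_N/\sigma+o(1).
\]

\paragraph{2. The CA test.}
Here $\omega^2=\av_c\|\ell_c-\av_a\ell_a\|^2>0$, because $\ell_1\ne\ell_K$. Since $t_N\E U_N=\delta_N/\sigma$, we have $\Delta_N=(\delta_N/\sigma)\av_a\ell_a^\top d_a$. Thus $\sqrt N\Delta_N\to0$, and the power tends to $\alpha$.

\paragraph{3. The sign-selected test.}
Here $\omega^2=\av_c\Var\{|U|Q_c(Z)\}$. If this were zero, then $|U|\{Q_1(Z)-Q_K(Z)\}=|U|\zeta_1(Z)$ would be almost surely constant. That is impossible, because its absolute value $|U|\,|v_1^\top Z|$ has a continuous distribution given $U\ne0$. So $\omega>0$. The same argument with $u(X)$ in place of $U$ shows that the denominator in \eqref{eq:constants} is positive, and Lemma~\ref{lem:positive} gives $0<B_g<\infty$.

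Conditioning on $X$ and using Lemma~\ref{lem:mean},
\[
\Delta_N=\E\bigl[|U_N|\,\Gamma(t_NU_N)\bigr]=t_N^2\bigl\{\gamma\,\E|U|^3+o(1)\bigr\}.
\]
Moreover $\sqrt Nt_N^2=h_N+\sqrt N\delta_N^2/\sigma^2\to h$. If $h=0$, then $\sqrt N\Delta_N/\omega$ and $B_gh_N$ both tend to zero. If $h>0$, then $\delta_N/\theta_N\to0$, so $U=u(X)$ and both tend to $B_gh\in(0,\infty]$. In either case Lemma~\ref{lem:power} gives $\beta^\pm_{{\rm LR},N}=1-\Phi(z_{1-\alpha}-B_gh_N)+o(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:power}}

\begin{proof}
Subtract from $f_N$ and $f$ their respective averages over $c$. Then subtract the new $\E f(c,V)$ from both. Each step shifts the statistic by the same amount for every balanced assignment, and neither changes $\Delta_N$ or $\omega$. After dividing by $\omega$, we may assume that
\[
\av_cf_N(c,a,V)=\av_cf(c,V)=0,\qquad \E f(c,V)=0,\qquad \omega^2=\av_c\E f(c,V)^2=1 .
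\]
The means $\eta_N(c,a)=\E f_N(c,a,V)$ now tend to zero and sum to zero over $c$, and $\Delta_N=\av_a\eta_N(a,a)$.

Let $A'$ and $A''$ be copies of $A$, independent of each other and of the data. For two different vectors $B,B'$ from the list $A,A',A''$, let $n_{ca}(B,B')$ count the units with $B_i=c$ and $B_i'=a$. This count is hypergeometric with mean $N/K^2$ and variance at most $N$, so
\begin{equation}\label{eq:counts}
n_{ca}(B,B')=N/K^2+O_p(\sqrt N).
\end{equation}

\paragraph{1. Passing to the limiting score.}
For $B\in\{A,A',A''\}$, write
\[
S(B)=\frac1{\sqrt N}\sum_if_N(B_i,A_i,V_i),\qquad
G(B)=\frac1{\sqrt N}\sum_if(B_i,V_i).
\]
Given the three assignments, $S(B)-G(B)$ is a sum of independent terms. Its conditional variance is at most $\max_{c,a}\E\{f_N(c,a,V)-f(c,V)\}^2$, which tends to zero. Its conditional mean is $\sqrt N\Delta_N$ when $B=A$. When $B$ is $A'$ or $A''$, the conditional mean is
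\[
\sum_{c,a}\eta_N(c,a)\,\frac{n_{ca}(B,A)-N/K^2}{\sqrt N}=o_p(1)
\]
by \eqref{eq:counts}. Hence
\begin{equation}\label{eq:replace}
S(A)=G(A)+\sqrt N\Delta_N+o_p(1),\qquad
S(B)=G(B)+o_p(1)\quad\text{for }B=A',A''.
\end{equation}

\paragraph{2. The normal limit.}
Fix $x,y\in\R$, and let $W_{ca}=xf(c,V)+yf(a,V)$. This variable has mean zero. Also $\av_{c,a}\E W_{ca}^2=x^2+y^2$, because $\av_cf(c,V)=0$ removes the cross term. By independence of the $V_i$ and \eqref{eq:counts},
\[
\E\bigl[e^{\mathrm i\{xG(A')+yG(A'')\}}\bigm|A',A''\bigr]
=\prod_{c,a}\Bigl\{1-\frac{\E W_{ca}^2}{2N}+o(N^{-1})\Bigr\}^{n_{ca}(A',A'')}
\xrightarrow{\;p\;}e^{-(x^2+y^2)/2}.
\]
Bounded convergence shows that $(G(A'),G(A''))$ converges in law to $N(0,I_2)$. Since $G(A)$ has the same law as $G(A')$, equation \eqref{eq:replace} gives
\begin{equation}\label{eq:limits}
\bigl(S(A'),S(A'')\bigr)\xrightarrow{\;d\;}N(0,I_2),\qquad
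S(A)-\sqrt N\Delta_N\xrightarrow{\;d\;}N(0,1).
\end{equation}

\paragraph{3. The rejection probability.}
We finish with the argument of \citet{h52}. Let $F_N$ be the distribution function of $S(A')$ given $(A,V_1,\dots,V_N)$. By the first limit in \eqref{eq:limits},
\[
\E F_N(x)\to\Phi(x),\qquad
\E F_N(x)^2=\P\{S(A')\le x,\ S(A'')\le x\}\to\Phi(x)^2 .
\]
Thus $F_N(x)\to\Phi(x)$ in probability for each $x$. The convergence is uniform in $x$, since $F_N$ is a distribution function and $\Phi$ is continuous. It follows that $p=1-\Phi(S(A))+o_p(1)$, however ties are counted.

For small $\varepsilon>0$, we therefore have
\[
\P\{S(A)\ge z_{1-\alpha+\varepsilon}\}-o(1)\le\P(p\le\alpha)\le\P\{S(A)\ge z_{1-\alpha-\varepsilon}\}+o(1).
\]
The distribution functions in the second limit of \eqref{eq:limits} also converge uniformly. So $\P\{S(A)\ge z\}=1-\Phi(z-\sqrt N\Delta_N)+o(1)$, whatever the size of $\sqrt N\Delta_N$. As $\Phi$ is Lipschitz, letting $\varepsilon\downarrow0$ proves the lemma.
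\end{proof}

\subsection{Proof of Lemma~\ref{lem:mean}}

\begin{proof}
Let $W=e_c^\top Z\sim N(0,1)$ and $y=e_c^\top x$. Since $\E(v_c^\top Z\mid W)=\lambda_cW$,
\[
\E\,\zeta_c(Z+x)=\E\bigl[\sgn(W+y)\,(\lambda_cW+v_c^\top x)\bigr].
\]
Now $\E\sgn(W+y)=2\Phi(y)-1$, and $\E[W\sgn(W+y)]=2\varphi(y)$ because $\varphi'(w)=-w\varphi(w)$. This proves \eqref{eq:exact}.

Substituting $2\varphi(y)=\varphi(0)(2-y^2)+O(y^4)$ and $2\Phi(y)-1=2\varphi(0)y+O(y^3)$ gives
\[
\E\,\zeta_c(Z+x)=\varphi(0)\{2\lambda_c+q_c(x)\}+O(\|x\|^4).
\]
Exchanging the two cohort indices in the definition of $\Gamma$ gives
\[
\Gamma(t)=\av_c\bigl\{\E\,\zeta_c(Z+td_c)-\av_a\E\,\zeta_c(Z+td_a)\bigr\}.
\]
The constants $2\lambda_c$ cancel, which leaves the stated expansion and \eqref{eq:gamma}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:positive}}

\begin{proof}
The term $c=K$ in \eqref{eq:gamma} is zero, because $v_K=0$. We show that every other term is positive. Fix $c\le T$ and write
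\[
H_a=v_c^\top m_a=\sum_{r=a}^T\rho^{r-a}v_{c,r}\ge0,\qquad \bar H=\av_aH_a .
\]
Then $H_c>0$, $H_K=0$ and $v_c^\top d_a=H_a-\bar H$. Inequality \eqref{eq:overlap} reads $\av_aH_a^2<H_c^2/2$.

\paragraph{1. Inequality \eqref{eq:overlap} suffices.}
It implies $\bar H<H_c$, and so $\lambda_c>0$. Completing the square,
\begin{equation}\label{eq:square}
\lambda_cq_c(x)=(v_c^\top x)^2-(v_c^\top x-\lambda_ce_c^\top x)^2\le(v_c^\top x)^2,
\end{equation}
with equality at $x=d_c$. Therefore
\begin{align*}
\lambda_c\{q_c(d_c)-\av_aq_c(d_a)\}
&\ge(H_c-\bar H)^2-\av_a(H_a-\bar H)^2\\
&=(H_c-\bar H)^2+\bar H^2-\av_aH_a^2
\;\ge\;\tfrac12H_c^2-\av_aH_a^2>0 .
\end{align*}

\paragraph{2. Inequality \eqref{eq:overlap} holds.}
For $a<c$, we have $H_a=\rho^{c-a}H_c\le H_c/2$. For $c\le r<T$,
\[
\frac{v_{c,r+1}}{v_{c,r}}=\rho\Bigl(1+\frac1{T-r+c-1}\Bigr),
\]
which is at most $3/4$ when $r\le T-2$, and at most $2\rho$ when $r=T-1$. Hence, for $c\le a<T$,
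\begin{align}
\tfrac34H_a-H_{a+1}
&=\sum_{r=a}^{T-2}\rho^{r-a}\bigl(\tfrac34v_{c,r}-v_{c,r+1}\bigr)
+\rho^{T-1-a}\bigl\{\tfrac34v_{c,T-1}-(1-\tfrac34\rho)v_{c,T}\bigr\}\notag\\
&\ge\rho^{T-1-a}\,v_{c,T-1}\bigl(\tfrac34-2\rho+\tfrac32\rho^2\bigr)>0,\label{eq:contract}
\end{align}
since the last quadratic has no real root. So $H_a\le(3/4)^{a-c}H_c$ for $a\ge c$.

Consider the $T-1$ ratios $H_a^2/H_c^2$ with $a\in[T]\setminus\{c\}$. The one with $a=c+1$, if present, is at most $9/16$. All others are at most $(3/4)^4<1/3$. For $T\ge3$ this gives
\[
\sum_{a\in[K]}\frac{H_a^2}{H_c^2}\le1+\frac9{16}+\frac{T-2}3<\frac{T+1}2,
\]
which is \eqref{eq:overlap}. For $T=2$ there is a single ratio $H_a/H_c$, equal to $\rho$ or to $2\rho/(1+2\rho^2)$. It is at most $2/3$, so the sum is at most $13/9<3/2$, and \eqref{eq:overlap} holds again.
\end{proof}

\end{document}
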